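# The 2e Barrier in Uniform Sparse Recovery: An Iteration Lower Bound for Adaptive Reweighted ℓ₁ and Conditional Hardness for General Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be an $m\times N$ Gaussian matrix with $m=\lfloor Cs\log(N/s)\rfloor$, where $s\to\infty$ and $s/N\to0$. Basis pursuit recovers all $s$-sparse vectors when $C>2e$. Exact $\ell_q$ minimization with small $q$ allows a much smaller $C$, and we ask whether an efficient algorithm can realize this gain. For $C<2e$ we prove two results.

First, fix $\delta<1-C/(2e)$ and any adaptive reweighted $\ell_1$ method that starts from uniform weights and has a moderate ridge term. With high probability there is a signal whose support the method almost entirely misses during $(N/s)^\delta$ iterations. The same holds for greedy and thresholding methods with sparse iterates.

Second, any uniform decoder with failure probability $e^{-\Omega(m)}$ finds a sparse vector planted in a Gaussian null space from a nearly linear number of samples. Under explicit, unproved hardness hypotheses for that problem, no efficient decoder of this kind improves the constant $2e$.

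**Keywords:** Compressed Sensing, Elastic $\ell_q$ Regularization, Iterative Reweighting, Strong Threshold, Planted Sparse Vector

## 1. Introduction

Sparse recovery asks for a vector $x\in R^N$ with at most $s$ nonzero entries, given $A\in R^{m\times N}$ and $b=Ax$. A decoder achieves *uniform recovery* for $A$ if it returns every such $x$. For a generic matrix, $m=2s$ suffices if one can solve

$$\min_z\|z\|_0\ \text{ subject to } Az=b. \tag{1}$$

The usual substitute for (1) is

$$\min_z\|z\|_q^q\ \text{ subject to } Az=b,\qquad 0<q\le1. \tag{2}$$

We study matrices with independent $N(0,1)$ entries in the regime

$$s\to\infty,\qquad L:=\log(N/s)\to\infty,\qquad m=\lfloor CsL\rfloor, \tag{3}$$

with $C$ fixed. Donoho and Tanner [1] [2] proved that basis pursuit ($q=1$) achieves uniform recovery with overwhelming probability if $C>2e$. Chartrand and Staneva [3] proved that any $C>0$ suffices for the global minimizer of (2) once $q$ is small enough. This gain is a main reason for using nonconvex penalties.

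In practice such penalties are handled by reweighting [4] [5]. Zhang and Ye [6] treated elastic $\ell_q$ regularization by the adaptive iteration (A-IRL1)

$$x^{k+1}=\arg\min_z\Big\{\tfrac12\|Az-b\|_2^2+\lambda_1\sum_i\frac{q|z_i|}{(|x_i^k|+\varepsilon_k)^{1-q}}+\lambda_2\|z\|_2^2\Big\}. \tag{4}$$

Here $\varepsilon_0=1$, and $\varepsilon_{k+1}$ is the smaller of $\varepsilon_k$ and a fixed multiple of the $(s+1)$-th largest magnitude in $x^{k+1}$. For rational $q$ and $\lim\varepsilon_k>0$ they proved convergence to a critical point. They also gave an error bound under the restricted isometry condition $\delta_{2s}<1$, which a rescaled Gaussian matrix satisfies as soon as $m\ge2s$. That bound involves the tail of the limit itself, so it does not tell us how many measurements the iteration needs.

Khajehnejad *et al.* [7] showed that reweighting improves on basis pursuit for certain random signals. They asked whether any polynomial-time algorithm improves the uniform threshold. Davies and Gribonval [8] constructed special matrices on which reweighting does not help. For signals independent of $A$, there is evidence of a computational barrier near $2s\log N$ measurements in the very sparse regime [9] [10]. Sparse principal component analysis (PCA) has been reduced to regression with correlated designs [11]-[13] and to certification of restricted isometry [14]. These works do not determine the uniform threshold of efficient decoders for a typical Gaussian matrix.

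We address the leading constant of that threshold. Let $C<2e$.

- **Theorem 1** is unconditional. It treats the adaptive methods of Section 2, which include (4) with a sparse start and a moderate ridge parameter. For every $\delta<1-C/(2e)$, such a method misses almost the whole support of some signal during $(N/s)^\delta$ rounds. For $C>2e$, one round suffices.
- **Theorem 2** treats an arbitrary decoder with failure probability $e^{-\Omega(m)}$. It converts the decoder into an algorithm for the planted sparse vector problem, with far fewer samples than known efficient algorithms need. Under the hypotheses of Section 4, basis pursuit is therefore optimal to leading order.

We make no claim about lower-order improvements or about fixed ratios $s/N$.

The following heuristic explains the constant. A flat sparse unit vector with $\|Ax\|_2^2\approx tm$ should exist when $\frac C2(t-1-\log t)<1$. Its columns are hidden among the columns accidentally correlated with $Ax$ when $\frac C2t<1$. At $t=1/e$, both conditions read $C<2e$.

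To make this rigorous we plant such a vector without changing the asymptotic law of $A$. Transfers between planted and random models appear in [15], and truncated second moments for spiked covariance matrices appear in [16]. Lemma 5 uses the exchange principle of LP-type problems [17].

Section 2 describes the adaptive methods and Section 3 proves the lower bound for them. Section 4 treats general decoders, and Section 5 concludes.

## 2. Adaptive Reweighting and Screening Algorithms

Let $a_i$ be the columns of $A$, which has rank $m$. We consider the weighted elastic problem

$$\min_z\Big\{\frac1{2\mu}\|Az-b\|_2^2+\sum_i\omega_i|z_i|+\lambda\|z\|_2^2\Big\}, \tag{5}$$

where $\mu,\lambda\ge0$, and $\mu=0$ stands for the constraint $Az=b$. Its dual is

$$\max_u\Big\{\langle b,u\rangle-\frac\mu2\|u\|_2^2-\frac1{4\lambda}\sum_i\big(|\langle a_i,u\rangle|-\omega_i\big)_+^2\Big\}, \tag{6}$$

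where $\lambda=0$ stands for the constraints $|\langle a_i,u\rangle|\le\omega_i$. Any primal solution $z$ and dual solution $u$ satisfy

$$b-Az=\mu u,\qquad \langle a_i,u\rangle\in\omega_i\,\partial|z_i|+2\lambda z_i. \tag{7}$$

**Algorithm 1.** Adaptive method of width $n$ with $K$ rounds.

> Input: $A$ and $b$. Set $T_0=\emptyset$. The indices in $T_k$ are called *exposed*.
>
> For $k=1,\dots,K$, perform one of the following steps.
>
> **(R) Reweighting.** Choose $\mu\ge0$, $\omega>0$, and $\lambda\ge0$ with $\lambda\|b\|_2\le n\omega$. Choose weights $\omega_i\in(0,\omega]$, with $\omega_i=\omega$ for $i\notin T_{k-1}$. Let $u^k$ be the least-norm solution of (6), and put $T_k=T_{k-1}\cup\{i:|\langle a_i,u^k\rangle|\ge\omega\}$.
>
> **(S) Screening.** Choose $u^k\in R^m$. Form $T_k$ by adding the $n$ unexposed indices with the largest $|\langle a_i,u^k\rangle|$, breaking ties by index.
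>
> Output: any vector supported on $T_K$.

Every choice may be an arbitrary Borel function of $b$, the earlier vectors $u^l$ and sets $T_l$, and the exposed columns. There is no limit on the computation used to make a choice.

By (7), all minimizers of (5) are supported on $T_k$, so they can be computed from the exposed data. Thus Algorithm 1 contains basis pursuit and the reweighted method of [4] with any smoothing rule.

It also contains (4), started at zero or at the least-norm basis pursuit solution, whenever $\lambda_2\|b\|_2\le nq\lambda_1$. Indeed, take $\mu=1$, $\lambda=\lambda_2$ and $\omega=\lambda_1q\varepsilon_k^{q-1}\ge\lambda_1q$.

Step (S) covers orthogonal matching pursuit, CoSaMP, and hard, soft or $\ell_q$ thresholding, started at zero and with at most $n$ nonzero entries per iterate. Methods with dense iterates are covered only by Section 4.

## 3. Recovery Threshold of Algorithm 1

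From now on we assume (3) with $0<C<2e$, and we put

$$\gamma=\frac C{2e},\qquad \theta=1-\frac1e,\qquad\kappa=e-1.$$

Fix $\zeta\in(0,1/2]$ such that $\gamma':=(1+2\zeta)\gamma<1$.

Let $P_0$ be the standard Gaussian law of $A$, with expectation $E_0$. For a unit vector $x$, let $P_x$ be the law with independent rows $N(0,I-\theta xx^{T})$. Under $P_x$, the vector $Ax$ has law $N(0,I/e)$. The density of $P_x$ with respect to $P_0$, and a truncation of it, are

$$f_x(A)=\exp\Big(\frac m2-\frac\kappa2\|Ax\|_2^2\Big),\qquad \tilde f_x=f_x\cdot\mathbf 1\Big\{\|Ax\|_2^2\ge\Big(1-\frac\zeta\kappa\Big)\frac me\Big\}. \tag{8}$$

Note that $\tilde f_x\le\exp((1+\zeta)m/(2e))$.

**Lemma 1.** *For unit vectors $x,x'$ and $\rho=|\langle x,x'\rangle|$,*

$$E_0[\tilde f_x\tilde f_{x'}]\le\min\Big\{\exp\Big(\frac{m\rho^2}2\Big),\ \exp\Big(\frac{(1+2\zeta)m\rho}{2e}\Big)\Big\}. \tag{9}$$

*Proof.* Gaussian integration gives, for $p>0$,

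$$E_0[(f_xf_{x'})^p]=e^{pm}\big((1+p\kappa)^2-p^2\kappa^2\rho^2\big)^{-m/2}. \tag{10}$$

For $p=1$ this equals $(1-\theta^2\rho^2)^{-m/2}$. Since $\theta^2<1/2$, the first bound follows.

The function $-\log(1-\theta^2\rho^2)-\rho/e$ is convex and vanishes at $0$. At $3/4$ it is less than $0.26-0.27<0$. This proves the second bound for $\rho\le3/4$.

For $\rho\ge3/4$, the truncation and (10) with $p=1/2$ give

$$E_0[\tilde f_x\tilde f_{x'}]\le e^{(1+\zeta)m/(2e)}\Big(1+\frac{\kappa^2(1-\rho^2)}{4e}\Big)^{-m/2}.$$

The function $\log(1+\kappa^2(1-\rho^2)/(4e))-(1-\rho)/e$ is concave and vanishes at $1$. At $3/4$ it exceeds $0.11-0.10>0$. Hence the right side is at most $\exp((\zeta+\rho)m/(2e))$. Finally, $\zeta\le2\zeta\rho$. ∎

Call a unit vector $v$ *$\eta$-flat* if it is supported in a set $S$ of size $s$ and $\|v-s^{-1/2}\mathbf 1_S\|_2\le\eta$. The next lemma shows that planting such a vector barely changes the law of $A$.

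**Lemma 2.** *Let $x$ be a uniformly random signed permutation of a fixed $\eta$-flat vector in $R^N$. Let $\tilde Z$ be the average of $\tilde f_x$ over $x$.*

*(1) We have $E_0\tilde Z^2\le2^se^{\eta m}$.*

*(2) If $\eta=0$, the mixture of the laws $P_x$ is at total variation distance $o(1)$ from $P_0$.*

*Proof.* Take independent copies $x,x'$, with corresponding sets $S,S'$, and put $J=|S\cap S'|$. Then

$$\Pr(J=j)\le\binom sje^{-Lj},\qquad |\langle x,x'\rangle|\le J/s+2\eta. \tag{11}$$

The second bound in (9) is therefore at most $e^{\gamma'LJ+\eta m}$. Summing over $j$ proves (1).

Now let $\eta=0$ and $j_0=s/(2CL)$. Since $\binom sj\le(es/j)^j$, the terms with $J>j_0$ contribute at most

$$\sum_{j\ge1}\big(2eCL\,e^{-(1-\gamma')L}\big)^j=o(1)$$

to $E_0\tilde Z^2$.

Given $J$, we have $\langle x,x'\rangle=Y/s$, where $Y$ is a sum of $J$ independent signs. If $J\le j_0$, then $mJ/s^2\le1/2$, and the subgaussian bound for $Y$ gives

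$$E\big[e^{mY^2/(2s^2)}\mid J\big]\le(1-mJ/s^2)^{-1/2}\le1+mJ/s^2.$$

Since $EJ=s^2/N$, the first bound in (9) yields $E_0\tilde Z^2\le1+m/N+o(1)=1+o(1)$.

The law of large numbers gives $E_0\tilde Z\to1$, so $\tilde Z\to1$ in $L^2(P_0)$. The density of the mixture is at least $\tilde Z$ and has mean one. It therefore tends to one in $L^1(P_0)$. ∎

To count exposed indices, we use the relative Vapnik-Chervonenkis inequalities in the following form.

**Lemma 3.** ([18], Theorem 5.1) *Let $a_1,\dots,a_M$ be independent vectors in $R^m$ with common law $\nu$, where $M>m$. With probability at least $1-e^{-m}$, every closed half-space $H$ satisfies*

$$\tfrac12M\nu(H)-\Delta\le\#\{i:a_i\in H\}\le2M\nu(H)+\Delta,$$

*where $\Delta=c_0m\log(eM/m)$ and $c_0$ is an absolute constant.*

Fix a set $S$ of size $s$. For $U\subset S$, let $A^U$ be $A$ with the columns in $S\setminus U$ deleted. The remaining columns keep their indices. Write $T_k(U)$ for the exposed sets when Algorithm 1 runs on $(A^U,b)$, with $b$ unchanged.

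**Lemma 4.** *Let $n\ge sL^2$, and let the columns outside $S$ be independent standard Gaussian vectors. With probability $1-o(1)$, we have $|T_K(U)|\le KnL$ simultaneously for all $b$, all values of the columns in $S$, and all $U\subset S$.*

*Proof.* Apply Lemma 3 to the $M=N-s$ columns outside $S$. Here $\Delta=O(sL^2)=o(nL)$.

It suffices to consider a step (R) with dual solution $u\ne0$ and primal solution $z$. Define

$$p(t)=\Pr(|N(0,1)|\ge t),\qquad X(t)=\#\{i\notin S:|\langle a_i,u\rangle|\ge t\|u\|_2\}.$$

Put $t=\omega/\|u\|_2$, and suppose that $X(t)\ge nL/2$. Lemma 3 gives $Mp(t)\ge nL/5\ge s$. Since $p(t)\le e^{-t^2/2}$, we get $t\le\sqrt{2L}$.

Let $h=L^{-1/2}$. The inequality $-p'(r)/p(r)\le r+1$ shows that $p(t+h)\ge e^{-2}p(t)$ for large $L$. By Lemma 3 again, $X(t+h)\ge c_1nL$ for an absolute constant $c_1>0$.

By (7), each index counted by $X(t+h)$ satisfies $2\lambda|z_i|\ge h\|u\|_2$. This is impossible if $\lambda=0$. If $\lambda>0$, all the products $z_i\langle a_i,u\rangle$ are nonnegative, and so

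$$\|b\|_2\|u\|_2\ge\mu\|u\|_2^2+\sum_iz_i\langle a_i,u\rangle\ge c_1nL\,\frac{h\|u\|_2}{2\lambda}\,\omega.$$

Thus $\lambda\|b\|_2\ge\frac12c_1\sqrt L\,n\omega$, which Algorithm 1 excludes for large $L$. Each step therefore exposes at most $nL/2+s\le nL$ indices. ∎

A single convex solve could expose all of $S$ at once. The next lemma shows that it would then also expose a smaller subset in the absence of the rest.

**Lemma 5.** *Suppose that $A^\emptyset$ has rank $m$ and $|T_K(S)\cap S|\ge j\ge1$. Then some $U\subset S$ of size exactly $j$ satisfies $U\subset T_K(U)$.*

*Proof.* Let $u$ be the least-norm solution of an instance of (6). Give this instance the score (optimal value, $-\|u\|_2$), ordered lexicographically. Columns of weight $\omega$ have three properties.

- (a) Deleting columns with $|\langle a_i,u\rangle|<\omega$ changes neither $u$ nor the score. The objective is unchanged near $u$, and both local optimality properties of $u$ are global by convexity.
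- (b) Adding columns with $|\langle a_i,u\rangle|\le\omega$ changes neither $u$ nor the score. The new objective is at most the old one, with equality at $u$.
- (c) Adding a column with $|\langle a_i,u\rangle|>\omega$ strictly lowers the score. If the optimal value is unchanged, the new maximizers are old maximizers different from $u$.

Let $k$ be the first round with $|T_k(S)\cap S|\ge j$, and put $U_0=T_{k-1}(S)\cap S$. Let $U_0\subset U\subset S$. By (a) and the definition of (S), the runs on $A^U$ and on $A$ agree before round $k$. They therefore choose the same step in round $k$.

If this step is (S), take any $U$ of size $j$ with $U_0\subset U\subset T_k(S)\cap S$.

Suppose it is (R). For $V\subset S\setminus U_0$, let $u(V)$ be the dual solution of this step for $A^{U_0\cup V}$. Call $V$ *active* if $|\langle a_i,u(V)\rangle|\ge\omega$ for all $i\in V$.

Start from $V=\emptyset$. While some $i\in S\setminus(U_0\cup V)$ has $|\langle a_i,u(V)\rangle|>\omega$, add it to $V$, recompute $u(V)$, and delete the members of $V$ whose correlation is below $\omega$. By (a), each resulting set is active. By (a) and (c), the process terminates.

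At termination, (b) gives $u(V)=u(S\setminus U_0)$. Now add the remaining members of $(T_k(S)\cap S)\setminus U_0$ one at a time. Their correlations equal $\omega$, so the sets stay active by (b).

Throughout, $|V|$ increases by at most one per move. Hence some active $V$ has size $j-|U_0|$. Take $U=U_0\cup V$. ∎

We can now prove the first main result.

**Theorem 1.** *Assume (3) with $C<2e$. Fix $\eta>0$ and $0<\delta<1-C/(2e)$. Fix any method of the form of Algorithm 1 with*

$$n\ge sL^2,\qquad Kn\le s(N/s)^\delta.$$

*With probability $1-o(1)$ over the Gaussian matrix $A$, there is a vector $x$ with exactly $s$ nonzero entries, all equal to $\pm s^{-1/2}$, such that $\|Ax\|_2^2\le m$ and the run on $(A,Ax)$ satisfies*

$$|T_K\cap\operatorname{supp}(x)|<\eta s.$$

*In particular, every $z$ supported on $T_K$ has $\|z-x\|_2^2\ge(1-\eta)\|x\|_2^2$.*

*Proof.* Choose $\gamma<\gamma_1<\gamma_2<1-\delta$, and put

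$$a=(\sqrt{\gamma_2}-\sqrt{\gamma_1})^2,\qquad j=\lceil\eta s\rceil,\qquad\rho=j/s.$$

After decreasing $\eta$, we may assume $\rho\le\min\{1/2,a/(2C)\}$.

Draw $x$ uniformly among vectors of the stated form, let $S$ be its support, and draw $A$ from $P_x$. The vector $b=Ax\sim N(0,I/e)$ is independent of $x$. With probability $1-o(1)$,

$$\|b\|_2^2\le\min\{m,\,2\gamma_1sL\}.$$

Condition on such a $b$.

Let $U$ be a uniformly random $j$-subset of $S$, and define the event

$$\mathcal E=\{U\subset T_K(U),\ |T_K(U)|\le KnL\}.$$

Condition also on the deleted set $S\setminus U$. Then $U$ is a uniform $j$-subset of the remaining $N-s+j$ indices.

Let $x_U$ be the restriction of $x$ to the remaining indices, so that $\|x_U\|_2^2=\rho$. We compare three joint laws of $(x_U,A^U)$. In each, $x_U$ has its actual law. Given $x_U$, the rows are independent, and row $r$ has law

$$Q_2:\ N(b_rx_U,\,I-x_Ux_U^T),\qquad Q_1:\ N(b_rx_U,\,I),\qquad Q_0:\ N(0,I).$$

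The actual joint law is $Q_2$.

Under $Q_0$, the set $U$ is independent of the input of the algorithm. Therefore

$$Q_0(\mathcal E)\le\Big(\frac{KnL}{N-s}\Big)^j\le e^{-\gamma_2Lj}. \tag{12}$$

For $p>1$, the $p$-th moment of $dQ_1/dQ_0$ under $Q_0$ is

$$\exp\big(p(p-1)\rho\|b\|_2^2/2\big)\le\exp\big(p(p-1)\gamma_1Lj\big).$$

Hölder's inequality with $p=\sqrt{\gamma_2/\gamma_1}$ gives

$$Q_1(\mathcal E)\le\exp\big((p-1)\gamma_1Lj-(1-1/p)\gamma_2Lj\big)=e^{-aLj}. \tag{13}$$

The second moment of $dQ_2/dQ_1$ under $Q_1$ is $(1-\rho^2)^{-m/2}\le e^{m\rho^2}\le e^{C\rho Lj}$. The Cauchy-Schwarz inequality now gives

$$Q_2(\mathcal E)\le e^{(C\rho-a)Lj/2}\le e^{-aLj/4}. \tag{14}$$

The probability that $\mathcal E$ holds for at least one $j$-subset of $S$ is thus at most $2^se^{-a\eta sL/4}=o(1)$. By Lemmas 4 and 5, $|T_K(S)\cap S|<\eta s$ with probability $1-o(1)$.

Hence the set of matrices that admit a vector $x$ as in the theorem has probability $1-o(1)$ under the mixture of the laws $P_x$. By Lemma 2(2), the same is true under $P_0$. ∎

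**Corollary 1.** *Assume (3) with $C<2e$, and fix $\eta>0$ and $0<\delta<1-C/(2e)$. Run A-IRL1 (4) with $\lambda_2\le q\sqrt m\,\lambda_1$, starting at zero or at the least-norm basis pursuit solution. With probability $1-o(1)$, some $s$-sparse unit vector $x$ satisfies $\|x^k-x\|_2^2\ge1-\eta$ for all iterates with $k\le(N/s)^\delta$.*

*Proof.* Take $n=\lceil sL^2\rceil$, and apply Theorem 1 with a slightly larger $\delta$. If $\|b\|_2\le\sqrt m$, then $\lambda_2\|b\|_2\le mq\lambda_1\le nq\lambda_1$, so (4) has the form of Algorithm 1. For other $b$ we may use any admissible steps, since the signal in Theorem 1 has $\|Ax\|_2\le\sqrt m$. ∎

## 4. Recovery Threshold of General Decoders

We now allow unrestricted access to $A$. Running time counts real arithmetic operations, square roots, comparisons and random draws. In this section $k$ denotes a sparsity.

**Definition.** A map $D$ is a *uniform decoder with exponent $c>0$* if there is a Borel set $\mathcal G$ of matrices with $P_0(\mathcal G)\ge1-e^{-cm}$ such that $D(A,Ax)=x$ for all $A\in\mathcal G$ and all $s$-sparse $x$.

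This is the usual notion of uniform recovery with overwhelming probability.

In the *planted sparse vector problem*, the input is a matrix $B$ whose rows are independent samples from $N(0,I_d-vv^T)$. Here $v$ is an unknown sparse unit vector, and the goal is to find $\pm v$. Thus $\ker B$ is a random subspace containing $v$ [19]. This is also sparse PCA with spike $-1$.

Put

$$d=\lfloor Ne^{-\gamma L}\rfloor=\lfloor s(N/s)^{1-\gamma}\rfloor.$$

Then $m=O(s\log(d/s))$.

**Algorithm 2.** Finding a planted vector with a uniform decoder $D$.

> Input: $B\in R^{(m-1)\times d}$, with columns $B_j$.
>
> Draw $y\sim N(0,I_N)$. Let $T$ index its $d$ largest magnitudes, and draw a uniform bijection $\pi:\{1,\dots,d\}\to T$. Put $\sigma_j=\operatorname{sign}(y_{\pi(j)})$.
>
> Form $B'\in R^{(m-1)\times N}$ with column $\pi(j)$ equal to $\sigma_jB_j$. Fill the other columns with independent standard Gaussian entries.
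>
> Draw a uniform orthogonal $m\times m$ matrix $O$. Set $A=O\binom{y^T}{B'}$, and let $b$ be the first column of $O$.
>
> Compute $z=D(A,b)$. Return $(\sigma_jz_{\pi(j)})_{j\le d}$, normalized if it is nonzero.

**Theorem 2.** *Assume (3) with $C<2e$, and let $D$ be a uniform decoder with fixed exponent $c>0$. There is $\eta=\eta(C,c)>0$ such that $\pm v$ can be recovered from $m-1$ samples in each of the following cases.*

*(1) The vector $v\in R^d$ is $\eta$-flat. One call to $D$ suffices.*

*(2) The unit vector $v\in R^{\lfloor d/3\rfloor}$ has at most $k=\lfloor\eta^2s/2\rfloor$ nonzero entries, with arbitrary signs and magnitudes. Then $5^s$ calls suffice.*

*The success probability is $1-o(1)$, uniformly in $v$. The additional work is polynomial in $N$ per call.*

*Proof.* Take $\eta=\min\{1/4,\ c/4,\ \sqrt{\zeta/(2\kappa)}\}$.

(1) Run Algorithm 2, and let $S$ be the set in the definition of flatness. Define $x$ by $x_{\pi(j)}=\sigma_jv_j$, with $x=0$ outside $T$. Put $r=\langle y,x\rangle$. Since $B'x=Bv=0$, we have $Ax=rb$. The algorithm therefore succeeds whenever $r>0$ and $A\in\mathcal G$.

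We first estimate $r$. Put $\tau=\sqrt{2\gamma L}$, so that $s\tau^2=m/e+O(1)$. Since $d\to\infty$ and $\log(N/d)=\gamma L+o(1)$, the $d$-th largest magnitude of $y$ is $(1+o(1))\tau$ in probability. Moreover,

$$E\sum_i(|y_i|-\tau)_+^2\le Ne^{-\tau^2/2}\le2d.$$

Thus the average of $(|y_i|-\tau)^2$ over $T$ is $o(\tau^2)$ in probability. By Markov's inequality, so is its average over the uniform subset $\pi(S)$. Hence

$$r=\tau\sqrt s\,\big(\langle v,s^{-1/2}\mathbf 1_S\rangle+o(1)\big).$$

The inner product lies in $[1-\eta^2/2,1]$. It follows that the event

$$\mathcal F=\{r>0,\ |er^2/m-1|\le2\eta^2\} \tag{15}$$

has probability $1-o(1)$. On $\mathcal F$, the indicator in (8) equals one.

Next we compare Algorithm 2 with a reference experiment. Let $\iota=(\pi(j),\sigma_j)_{j\in S}$ be the signed injection that determines $x$. In the reference experiment, $\iota$ is uniform among all signed injections of $S$ into $\{1,\dots,N\}$, and

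$$y=Rx+(I-xx^T)g.$$

Here $R>0$, $eR^2\sim\chi_m^2$ and $g\sim N(0,I_N)$, with $\iota$, $R$, $g$ independent.

In both experiments, given $(\iota,y)$, the rows of $B'$ are independent $N(0,I-xx^T)$, and $A=O\binom{y^T}{B'}$. In the reference experiment, given $\iota$, the vector $Ax$ is $N(0,I/e)$. It is independent of $A(I-xx^T)$, whose rows are independent $N(0,I-xx^T)$. So $A$ has law $P_x$.

It remains to compare the two laws of $(\iota,y)$. We take densities with respect to a uniform $\iota$ and an independent standard Gaussian $y$.

In Algorithm 2, given $y$, the injection $\iota$ is uniform among $d(d-1)\cdots(d-s+1)$ possibilities. The density is therefore at most

$$\Big(\frac{2N}{d-s}\Big)^s\le3^se^{\gamma sL}\le4^se^{m/(2e)}. \tag{16}$$

In the reference experiment the density is $p_R(r)/\phi(r)$, where $p_R$ is the density of $R$ and $\phi$ is the standard normal density. On $\mathcal F$, write $er^2=(1+\xi)m$ with $|\xi|\le2\eta^2$. Stirling's formula gives

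$$\log p_R(r)=\frac{m-1}2\log(1+\xi)-\frac{m\xi}2+O(1)\ge-m\xi^2-O(1).$$

Also $-\log\phi(r)\ge r^2/2\ge m/(2e)-\eta^2m$. For large $m$, it follows that

$$p_R(r)/\phi(r)\ge e^{m/(2e)-\eta m}. \tag{17}$$

Combine (16), (17), the Cauchy-Schwarz inequality and Lemma 2(1). In Algorithm 2 we obtain

$$\Pr(\mathcal F,\ A\notin\mathcal G)\le4^se^{\eta m}E_0[\tilde Z\,\mathbf 1_{\mathcal G^c}]\le4^se^{\eta m}\big(2^se^{\eta m}e^{-cm}\big)^{1/2}\le e^{O(s)-cm/8}.$$

This tends to zero, which proves (1).

(2) We flatten $v$ by splitting columns. Since $\sum_j\lceil(s-k)v_j^2\rceil\le s$, there are positive integers $n_j^*$, for $j\in\operatorname{supp}(v)$, with

$$\sum_jn_j^*=s,\qquad n_j^*\ge(s-k)v_j^2.$$

In one trial, choose independently for each column a uniform sign $\varsigma_j$ and an integer $n_j\ge1$ with $\Pr(n_j=t)=2^{-t}$. Replace $B_j$ by the block $[\varsigma_jB_j,\ G_j]H_j^T$. Here $G_j$ consists of $n_j-1$ fresh Gaussian columns, and $H_j$ is an orthogonal matrix with first column $n_j^{-1/2}\mathbf 1$.

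Abandon the trial if $\sum n_j>d$. Otherwise pad with Gaussian columns to width $d$ and run Algorithm 2. Form a candidate $\hat v$ by letting $\hat v_j$ be $\varsigma_jn_j^{-1/2}$ times the sum of the output over block $j$.

Call a trial *correct* if $n_j=n_j^*$ and $\varsigma_j=\operatorname{sign}(v_j)$ on $\operatorname{supp}(v)$. This event is independent of $B$ and has probability at least $4^{-s}$. So among $5^s$ independent trials there is a correct one with probability $1-o(1)$.

Consider the first correct trial. It is abandoned with probability $o(1)$, because $En_j=2$ and $s=o(d)$. Otherwise its rows are independent $N(0,I-v'v'^T)$, where $v'$ equals $|v_j|/\sqrt{n_j^*}$ on block $j$ for $j\in\operatorname{supp}(v)$, and vanishes elsewhere. The support $S'$ of $v'$ has size $s$, and

$$\langle v',s^{-1/2}\mathbf 1_{S'}\rangle=\sum_j|v_j|\sqrt{n_j^*/s}\ge\sqrt{1-k/s}\ge1-\eta^2/2.$$

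Thus $v'$ is $\eta$-flat, and part (1) gives $\hat v=v$ with probability $1-o(1)$.

Accept any nonzero $k$-sparse candidate in $\ker B$, and normalize it. Almost surely, for every set $W\supset\operatorname{supp}(v)$ with $|W|\le2k\le m-1$, the submatrix $B_W$ has rank $|W|-1$. Every accepted candidate is therefore a multiple of $v$. ∎

Known polynomial-time algorithms for the planted problem need roughly $\min\{k^2,d\}$ samples, up to logarithmic factors. With $O(k\log(d/k))$ samples, the known methods search over a constant fraction of the support; compare [14] [20]. We formulate two hypotheses, in which recovery means success with probability $1-o(1)$.

**(H1)** For fixed $\eta>0$ and $\beta\in(0,1)$, no randomized polynomial-time algorithm recovers every $\eta$-flat vector of sparsity $s=d^{\beta+o(1)}$ from $O(s\log d)$ samples.

**(H2)** If $k\to\infty$ and $d/k\to\infty$, no randomized algorithm of running time $(d/k)^{o(k)}$ recovers every $k$-sparse unit vector from $O(k\log(d/k))$ samples.

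Both are unproved. They are noiseless variants of the assumptions on negatively spiked sparse PCA in [12]-[14], and are not identical to them. In particular, (H1) concerns nearly constant vectors, and (H2) specifies the order of the exponent.

**Corollary 2.** *Assume (3) with $C<2e$, and consider uniform decoders with any fixed exponent $c>0$.*

*(1) Under (H1), if $s=N^{\beta+o(1)}$ with $0<\beta<1$, no such decoder runs in polynomial time.*

*(2) Under (H2), no such decoder runs in time $(N/s)^{o(s)}$.*

*Proof.* In case (1), $N$ is polynomial in $d$, and $s=d^{\beta'+o(1)}$ for some $\beta'\in(0,1)$. Apply Theorem 2(1).

In case (2), we have $k\log(d/(3k))=\Theta(sL)$ and $5^sN^{O(1)}=e^{o(sL)}$. Apply Theorem 2(2). ∎

As evidence for the hypotheses when $k\le d^{1/3}$, we check that low-degree polynomials cannot even detect the planted vector. The calculation follows the method of [14] [21], and it allows nonnegative vectors.

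**Proposition 1.** *Fix $\Gamma>0$, and let $d\to\infty$, $k\le d^{1/3}$ and $m_0\le\Gamma k\log d$. Let $v$ be a random $k$-sparse unit vector with exchangeable coordinates and $\|v\|_\infty^2\le2/k$. There is $c_\Gamma>0$ such that every polynomial $p$ of degree at most $c_\Gamma k\log d$ in $m_0$ samples satisfies*

$$|E_{\rm planted}\,p-E_0p|\le o(1)\sqrt{\operatorname{Var}_0p}.$$

*Proof.* Write $(1-t)^{-m_0/2}=\sum_l\alpha_lt^l$, where $\alpha_l\ge0$. Let $v'$ be an independent copy of $v$. By [21], the square of the best constant in degree at most $D_0$ is

$$E\sum_{1\le l\le D_0/2}\alpha_l\langle v,v'\rangle^{2l}.$$

The formula extends to spike $-1$ by continuity of Gaussian moments.

The support overlap $J$ satisfies $\Pr(J\ge j)\le d^{-j/3}$ and $|\langle v,v'\rangle|\le2J/k$. Put $t=\min\{1/2,1/(12\Gamma)\}$.

The sum vanishes for $J=0$. For $1\le J\le tk/2$ it is at most $e^{m_0\langle v,v'\rangle^2}\le d^{J/6}$, so these values contribute $o(1)$.

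The sum is always at most $t^{-D_0}(1-t^2)^{-m_0/2}\le t^{-D_0}d^{tk/12}$. So the values $J>tk/2$ contribute at most $t^{-D_0}d^{-tk/12}$. This is $o(1)$ if $D_0\le c_\Gamma k\log d$ with $c_\Gamma=t/(24\log(1/t))$. ∎

## 5. Conclusion

For Gaussian matrices with $s\to\infty$ and $s/N\to0$, the constant $2e$ limits much more than basis pursuit. Above it, one $\ell_1$ solve recovers all $s$-sparse vectors. Below it, every method of the form of Algorithm 1 with width $\lceil sL^2\rceil$ misses almost the whole support of some signal for $(N/s)^\delta$ rounds, for each $\delta<1-C/(2e)$. This includes A-IRL1 under the conditions of Corollary 1.

For longer runs and for arbitrary decoders, we proved a reduction from the planted sparse vector problem. Its hardness consequences require an exponentially small failure probability and hypothesis (H1) or (H2). Under those assumptions, the constant-factor advantage of exact $\ell_q$ minimization in uniform recovery cannot be attained efficiently.
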